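\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,times,a4wide}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Exp}{{\mathbb E}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bE}{{\bf E}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\se}{\Sigma_{\bE\bE}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\head}[1]{\vspace{0.2cm}\noindent{\bf #1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Postulate}{Postulate}

\title{Identifying causal strength under any number of hidden confounders\\ via spectral analysis}
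\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target $Y$ depends linearly on a predictor $\bX$ of large dimension $d$, and both are driven by hidden common causes. Janzing and Sch\"olkopf proposed to quantify a single such confounder by assuming that the coefficient vectors have generic orientation. We determine what this assumption identifies when the number of confounders is unknown and arbitrary, possibly larger than $d$. The covariances determine the strength of the causal influence, the strength of confounding, and a weighted distribution of the strengths of the individual confounders, unless the limit spectrum of $\bX$ solves an explicit functional equation. Among all translates of a given spectrum at most one solves it, and in that case we find the exact set of possible values. Our estimator needs only $d^{1-o(1)}$ samples. From exact covariances, the causal strength can be recovered up to $O(d^{-1/2})$ if the Cauchy transform of the spectrum is not injective. For regular spectra we prove converse results that apply to every method based on the covariance matrix.
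\end{abstract}

\section{Introduction and general model}

A regression of $Y$ on $\bX=(X_1,\dots,X_d)$ mixes the influence of $\bX$ with that of hidden common causes. Janzing and Sch\"olkopf \cite{JS17} observed that for large $d$ the two contributions are spread differently over the principal components of $\bX$. They used this to estimate the strength of one scalar confounder. An analyst who suspects confounding, however, rarely knows how many hidden variables there are. Each of them adds a new spectral pattern, and one might expect that enough of them can imitate any causal effect. We show that typically they cannot, and we determine exactly when they can.

We consider the structural equations
\begin{eqnarray}
\bX &=& \sum_{j=1}^k \bb_j Z_j+\bE, \label{eq:x}\\
Y &=& \ip{\ba}{\bX}+\sum_{j=1}^k c_jZ_j+F. \label{eq:y}
\end{eqnarray}
The variables $\bE,Z_1,\dots,Z_k,F$ are centered and independent, and each $Z_j$ has unit variance. The covariance matrix $\se$, the variance $\sigma_F^2$, the number $k$ and all coefficients are unknown. Let $B$ be the matrix with columns $\bb_j$. The observable second moments are
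\begin{align*}
\Sigma&:=\Sigma_{\bX\bX}=\se+BB^T,\qquad \bs:=\Sigma_{\bX Y}=\Sigma\ba+B\bc,\\
v&:={\rm Var}(Y)=\ip{\ba}{\Sigma\ba}+2\ip{\ba}{B\bc}+\|\bc\|^2+\sigma_F^2.
\end{align*}
With the regression vector $\hat\ba=\Sigma^{-1}\bs$, our targets are the {\it causal strength} $\|\ba\|^2$ and the {\it strength of confounding} of \cite{JS17},
\[
\beta=\frac{\|\hat\ba-\ba\|^2}{\|\ba\|^2+\|\hat\ba-\ba\|^2}.
\]
Two extreme cases show that a further assumption is needed.

\head{Purely causal:} Every Gaussian distribution of $(\bX,Y)$ is explained by $k=0$ and $\ba=\hat\ba$, so that $\beta=0$.

\head{Purely confounded:} The same distribution is explained by $\ba=0$ and a single confounder proportional to $Y$, so that $\beta=1$.

\vspace{0.2cm}
Even a factor structure of $\bX$ does not remove the ambiguity \cite{DAmour}. Known remedies use non-Gaussianity \cite{Schkoda,Chen}, or sparsity of $\ba$ together with dense confounding \cite{Cevid}. The remedy studied here is generic orientation. For $k=1$, Ref.~\cite{JS17} computes the limit of the spectral measure of $\hat\ba$ and fits its parameters, and Ref.~\cite{LiuChan} tests its first moment. Neither shows that $\beta$ is determined. Ref.~\cite{JS18} admits many confounders, but sets $\bE=0$ and takes $\bc$ isotropic, with an arbitrary mixing matrix. In that different model the confounding has a known shape and only its size is unknown. A consistent estimator for it, with sample size proportional to and larger than $d$, is given in \cite{Rendsburg}. In (\ref{eq:x}) and (\ref{eq:y}), the shape of the confounding is an infinite-dimensional unknown.

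Section~\ref{sec:generic} extends the postulate of \cite{JS17} to arbitrary $k$. Section~\ref{sec:ident} contains the main result, Theorem~\ref{thm:ident}, which lists all generic explanations of the observed covariances. It also shows that their strength is unique for all but very special spectra. Section~\ref{sec:method} gives an estimator and limits on what any estimator can do. The theorems are proved in Section~\ref{sec:proofs}.

\section{Generic orientation for many confounders}\label{sec:generic}

\subsection{Idea and background}

Let $G$ be the Cauchy transform of the eigenvalue distribution of $\Sigma$. By the formula for rank-one perturbations used in \cite{JS17}, a generic confounder with $\|\bb\|^2=t$ enters the observations through the function $1/(1-tG(z))$. Removing one column of $B$ at a time, as is customary for sample covariance matrices \cite{MP,LedoitPeche}, shows that this remains true in the presence of other confounders. Hence all confounders together contribute {\it a function of $G(z)$ alone}. The causal part contributes a multiple of $z^2G(z)-z$. If, for instance, $G$ takes the same value at two points, then subtracting the observations at these points removes every confounder and keeps the causal term.

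\subsection{Stating the postulate via resolvents}

We write $\tau=\frac1d\tr$. The distribution of the eigenvalues of $\Sigma$ is $\mu_{\Sigma,\tau}$, and the spectral measure induced by a vector $\bu$ is defined by $\int\varphi\,d\mu_{\Sigma,\bu}=\ip{\bu}{\varphi(\Sigma)\bu}$. We study sequences of models indexed by $d$, with $k=k_d$ arbitrary, and mostly omit the index.

\begin{Definition}[confounding profile and limit]
Put $\eta_j:=\|\bb_j\|^2$. The confounding profile of a model is the measure
\[
\xi_d:=\sigma_F^2\delta_0+\sum_{j=1}^kc_j^2\delta_{\eta_j}.
\]
A sequence of models has the limit $(\mu,\alpha,\xi)$ if the spectrum of $\Sigma$ eventually lies in a fixed interval $[l,L]\subset(0,\infty)$, if $\|\ba\|^2\to\alpha$, and if $\mu_{\Sigma,\tau}\to\mu$ and $\xi_d\to\xi$ weakly as finite measures.
\end{Definition}
Thus $\xi$ records how strongly $Y$ is driven by confounders of each strength, with $F$ counted as a confounder of strength zero. For $z$ in the upper half-plane $\C^+$ let
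\[
H:=(z-\Sigma)^{-1},\quad H_j:=(z-\Sigma+\bb_j\bb_j^T)^{-1},\quad G_d(z):=\tau(H),\quad G(z):=\int\frac{d\mu(\lambda)}{z-\lambda}.
\]

\begin{Postulate}[generic orientation]\label{post}
For every $z\in\C^+$, as $d\to\infty$:

\vspace{0.1cm}\noindent
(I) $\ba$ is generic relative to $\Sigma$: \ $\ip{\ba}{H\ba}-\|\ba\|^2G_d\to0$.

\vspace{0.1cm}\noindent
(II) On average, $\bb_j$ is generic relative to the rest of $\Sigma$: \ $\sum_jc_j^2\,|\ip{\bb_j}{H_j\bb_j}-\eta_jG_d|\to0$.

\vspace{0.1cm}\noindent
(III) Cross terms vanish: \ $\ip{\ba}{HB\bc}\to0$ and $\sum_{i\ne j}c_ic_j\ip{\bb_i}{H\bb_j}\to0$.
\end{Postulate}
A sequence that has a limit and satisfies the postulate is called {\it generic}. For bounded sequences of measures on a compact interval, weak convergence is equivalent to convergence of Cauchy transforms. So for $k=1$ this is the asymptotic form of Postulate~1 in \cite{JS17}.

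\subsection{A generating model for the postulate}

In the {\it generating model}, the parameters $\se,\sigma_F,k,\bc$ and the lengths of $\ba,\bb_1,\dots,\bb_k$ are arbitrary and non-random. The directions of these vectors are uniform and independent, also across different $d$. The model has the limit $(\mu,\alpha,\xi)$ if the resulting sequence has this limit almost surely.

Every triple with $\mu$ compactly supported in $(0,\infty)$ and $\xi$ compactly supported in $[0,\infty)$ occurs as a limit. Indeed, if $k\le\log d$ and the $\eta_j$ are bounded, then the $\bb_j$ are almost orthogonal, $\|BB^T\|$ stays bounded, and $\Sigma$ has the same limit spectrum as $\se$. The following result puts no restriction on $k$.

\begin{Theorem}[the generating model is generic]\label{thm:gen}
A generating model that has a limit is almost surely generic. The four expressions in Postulate~\ref{post} have $L^4$-norm $O(d^{-1/2})$, locally uniformly in $z$, with constants that do not depend on $k$.
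\end{Theorem}

\section{Characterizing what the covariances determine}\label{sec:ident}

\subsection{The set of all generic explanations}

For a finite signed measure $\rho$ with compact support in $[0,\infty)$, put
\[
f_\rho(w):=\int\frac{d\rho(t)}{1-tw}.
\]
This function is analytic near $0$ and off the positive real axis, and it determines $\rho$. We also put
\[
\Phi(z):=z^2G(z)-z,\qquad \Phi_d(z):=z^2G_d(z)-z,\qquad \Psi_d(z):=v+\ip{\bs}{H\bs}.
\]
The functions $G_d,\Phi_d,\Psi_d$ are observable.

\begin{Lemma}[spectral equation]\label{lem:eq}
The difference $\Psi_d-\|\ba\|^2\Phi_d-f_{\xi_d}(G_d)$ is bounded, locally uniformly on $\C^+$, by a constant times the sum of the moduli of the four expressions in Postulate~\ref{post}. For a generic sequence, $\Psi_d$ therefore converges to
\begin{equation}\label{eq:main}
\Psi=\alpha\,\Phi+f_\xi(G).
\end{equation}
\end{Lemma}
\Proof Using $\Sigma H=zH-I$ we get
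\[
\Psi_d=z^2\ip{\ba}{H\ba}-z\|\ba\|^2+\sigma_F^2+\sum_jc_j^2\big(1+\ip{\bb_j}{H\bb_j}\big)+2z\ip{\ba}{HB\bc}+\sum_{i\ne j}c_ic_j\ip{\bb_i}{H\bb_j}.
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
1+\ip{\bb_j}{H\bb_j}=\frac1{1-\ip{\bb_j}{H_j\bb_j}}.
\end{equation}
This has modulus at most $1+\eta_j/\im z$. The same bound holds for $1/(1-\eta_jG_d)$, because $\im(1/G_d)\ge\im z$. The two quantities therefore differ by at most $(1+\eta_j/\im z)^2|\ip{\bb_j}{H_j\bb_j}-\eta_jG_d|$. $\Box$

\vspace{0.2cm}
In particular, $v$ converges to $v_\infty=\Psi(\infty)$, and $\mu_{\Sigma,\bs}$ converges to the measure $\nu$ with Cauchy transform $\Psi-v_\infty$. By (III), $\ip{\ba}{\hat\ba-\ba}\to0$. If $\nu\ne0$, it follows that
\begin{equation}\label{eq:beta}
\beta\to1-\frac{\alpha}{\int\lambda^{-2}d\nu}.
\end{equation}
So $\beta$ is identified exactly when $\alpha$ is.

\begin{Definition}[exceptional spectrum]
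A probability measure $\mu$ with compact support in $(0,\infty)$ is exceptional if there is a finite signed measure $\rho$, with compact support in $[0,\infty)$, such that
\begin{equation}\label{eq:exc}
z^2G(z)-z=\int\frac{d\rho(t)}{1-tG(z)}\qquad(z\in\C^+).
\end{equation}
\end{Definition}
The measure $\rho$ is unique because $G(\C^+)$ is open. Let $R$ be the $R$-transform of $\mu$, defined for small $w$ by $G(1/w+R(w))=w$. Then (\ref{eq:exc}) is equivalent to
\begin{equation}\label{eq:excR}
R(w)+wR(w)^2=f_\rho(w)\qquad\hbox{near }w=0.
\end{equation}
We call a pair $(\alpha',\xi')$ {\it compatible} if $\alpha'\ge0$, if $\xi'$ is a finite positive measure with compact support in $[0,\infty)$, and if $\Psi=\alpha'\Phi+f_{\xi'}(G)$.

\begin{Theorem}[identification under any number of confounders]\label{thm:ident}
Consider a generic sequence with limit $(\mu,\alpha,\xi)$.

\vspace{0.1cm}\noindent
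(a) There is a generic sequence with limit $(\mu,\alpha',\xi')$ and with exactly the same $(\Sigma,\bs,v)$ for every $d$ if and only if $(\alpha',\xi')$ is compatible.

\vspace{0.1cm}\noindent
(b) If $\mu$ is not exceptional, then $(\alpha,\xi)$ is the only compatible pair.

\vspace{0.1cm}\noindent
(c) If $\mu$ is exceptional, then the compatible pairs are $(\alpha+x,\ \xi-x\rho)$, where $x$ ranges over the interval on which both entries are nonnegative.
\end{Theorem}
Every exceptional spectrum does produce an ambiguity. With the Jordan decomposition $\rho=\rho^+-\rho^-$, the purely confounded limit $(\mu,0,\rho^+)$ can also be explained by $(\mu,1,\rho^-)$. With Gaussian variables, the two explanations have the same observed distribution in every dimension.

\head{A moment problem:} Expand $\Psi=\sum_m\psi_mG^m$ and $\Phi=\sum_m\phi_mG^m$ near $z=\infty$. Then (\ref{eq:main}) becomes
\begin{equation}\label{eq:mom}
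\psi_m=\alpha\phi_m+\int t^md\xi(t),\qquad m=0,1,2,\dots
\end{equation}
The first coefficients $\psi_0,\psi_1,\psi_2$ are the limits of $v$, $\|\bs\|^2$ and $\ip{\bs}{(\Sigma-\tau(\Sigma))\bs}$. By the Cauchy--Schwarz inequality, every generic sequence with $\ba=0$ satisfies
\[
v\,\ip{\bs}{(\Sigma-\tau(\Sigma))\bs}\ge\|\bs\|^4-o(1).
\]
A violation of this inequality certifies a causal influence, however many confounders there are.

\subsection{Exceptional spectra}

\begin{Theorem}[exceptional spectra are rare]\label{thm:rare}
(a) Among the translates of any $\mu$, at most one is exceptional.

\vspace{0.1cm}\noindent
(b) Each of the following conditions implies that $\mu$ is not exceptional:
\begin{itemize}
\item[(i)] $G$ is not injective on $\C^+$;
\item[(ii)] $\mu$ does not have a bounded density;
\item[(iii)] $\int(\lambda-\lambda_-)^{-1}d\mu=\infty$, where $\lambda_-$ is the minimum of the support of $\mu$;
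\item[(iv)] $R$ is a rational function.
\end{itemize}
(c) Condition (i) holds on a weakly open and dense set of probability measures on $[l,L]$.
\end{Theorem}
By (a), if the noise covariance is $\se+\sigma^2I$, then identification can fail for at most one value of $\sigma^2$. Condition (iv) covers the Marchenko--Pastur and semicircle laws. Condition (iii) covers the case where $k=o(d)$ and $\bE$ is a stationary series or a stationary image with a positive $C^2$ spectral density. Indeed, by Szeg\H{o}'s theorem $\mu$ is then the distribution of that density at a uniformly chosen frequency.

\head{An exceptional example:} Let $\bE=0$ and $\frac1d\sum_j\delta_{\eta_j}\to p(t)dt$, where $p$ is smooth, has compact support in $(0,\infty)$, and has total mass larger than $1$. By \cite{MP}, the limit spectrum has $R(w)=\int tp(t)(1-tw)^{-1}dt$. The identity
\[
\frac{w}{(1-tw)(1-t'w)}=\frac1{t-t'}\Big(\frac1{1-tw}-\frac1{1-t'w}\Big)
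\]
shows that (\ref{eq:excR}) holds with
\[
d\rho(t)=tp(t)\Big(1+2\,{\rm p.v.}\!\int\frac{t'p(t')}{t-t'}dt'\Big)dt.
\]
A noiseless factor model with smoothly distributed factor strengths is thus exceptional. By (a), any amount of white noise $\bE$ makes it identifiable.

\section{Description of the method and its limits}\label{sec:method}

\subsection{Description of the algorithm}

The input is an i.i.d.\ sample $(\bx_i,y_i)_{i\le n}$. Step~1 uses the unbiased moment estimators of Kong and Valiant \cite{KV17,KV18}.

\begin{enumerate}
\item {\bf Moments:} Estimate $v$ by the mean of the $y_i^2$. Estimate $\tau(\Sigma^p)$ and $\ip{\bs}{\Sigma^p\bs}$ by averaging
\[
\tfrac1d\ip{\bx_{i_1}}{\bx_{i_2}}\cdots\ip{\bx_{i_p}}{\bx_{i_1}}
\quad\hbox{and}\quad
y_{i_1}\ip{\bx_{i_1}}{\bx_{i_2}}\cdots\ip{\bx_{i_{p+1}}}{\bx_{i_{p+2}}}y_{i_{p+2}},
\]
respectively, over all increasing tuples of indices.
\item {\bf Change of variable:} Insert these estimates into the formal series of $G_d,\Phi_d,\Psi_d$ in $1/z$. Expand the last two series in powers of the first to obtain coefficients $\hat\phi_m$ and $\hat\psi_m$.
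\item {\bf Moment problem:} Find the largest $M\le\log n$ for which there are $\hat\alpha\ge0$ and a positive measure $\hat\xi$ on $[0,\infty)$ with
\[
\Big|\hat\psi_m-\hat\alpha\hat\phi_m-\int t^md\hat\xi\Big|\le\frac1M,\qquad m=0,\dots,M.
\]
Output such a pair, or $(0,0)$ if there is none. For each $M$ this is a convex feasibility problem.
\end{enumerate}

\begin{Theorem}[consistency from $d^{1-o(1)}$ samples]\label{thm:est}
Consider a generic sequence in which the moments of every order of $Y$ and of $\ip{\bu}{\bX}$ are bounded uniformly in $d$ and $\|\bu\|=1$, as they are for Gaussian variables. Let $n\ge d^{1-o(1)}$. Almost surely, every subsequence of $(\hat\alpha,\hat\xi)$ has a further subsequence that converges to a compatible pair. In particular, if $\mu$ is not exceptional, then $\hat\alpha\to\alpha$ and $\hat\xi\to\xi$ almost surely.
\end{Theorem}
To estimate $\beta$, fit a positive measure $\hat\nu$ to the estimates of $\ip{\bs}{\Sigma^p\bs}$ in the same way. The same proof gives $\hat\nu\to\nu$. If a lower bound $l$ for the spectrum is known, inserting $\hat\alpha$ and $\int\max(\lambda,l)^{-2}d\hat\nu$ into (\ref{eq:beta}) gives a consistent estimate for every non-exceptional $\mu$.

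\subsection{What any method can achieve}

Theorem~\ref{thm:ident} exhausts the content of the postulate. The generating model is a stronger assumption, and under it the fine structure of the covariance matrix might carry more information than its weak limit. We therefore consider arbitrary estimators that know $\mu$ and the exact values of $(\Sigma,\bs,v)$.

Call $\mu$ {\it regular} if it has a density $r(\lambda)\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}$ on an interval $[\lambda_-,\lambda_+]$, where $r$ is positive and real-analytic on the closed interval. Then $G$ extends continuously to $\C^+\cup\R$.

\begin{Theorem}[three regimes]\label{thm:limits}
Consider all generating models with limit spectrum $\mu$.

\vspace{0.1cm}\noindent
(a) Suppose $G(z_1)=G(z_2)$ for two different points of $\C^+$. Choose $z_{2,d}\to z_2$ with $G_d(z_{2,d})=G_d(z_1)$. Then in each of these models
\[
\frac{\Psi_d(z_1)-\Psi_d(z_{2,d})}{\Phi_d(z_1)-\Phi_d(z_{2,d})}=\|\ba\|^2+O_P(d^{-1/2}).
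\]
(b) If $\mu$ is regular and $G$ is injective on $\C^+\cup\R$, then no estimator of $\|\ba\|^2$ has error $O_P(d^{-1/2})$ in all of them.

\vspace{0.1cm}\noindent
(c) If $\mu$ is regular, then an estimator that converges almost surely to $\alpha$ in all of them exists if and only if $\mu$ is not exceptional. If $\mu$ is regular and exceptional and $\rho$ has finite support, then convergence in probability is impossible too.
\end{Theorem}
All three regimes occur. Part (a) applies to an open and dense set of spectra. A Marchenko--Pastur law bounded away from zero is identifiable, but it falls under (b), since $z=1/G+R(G)$ with $R$ rational. The exceptional factor model above is regular when the ratio $k/d$ is large; see the remark after Lemma~\ref{lem:perturb}.

\subsection{Remark on normalization}

Rotation invariance depends on the units of the $X_i$, and \cite{JS17} leaves open whether standardizing the data can be justified. Random {\it signs} do not depend on units. They also do not affect the variances of the $X_i$, so standardization preserves their independence.

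Suppose that, after standardization, the entries of $\ba$ and $B$ have arbitrary fixed moduli of size $O(d^{-1/2})$ and independent symmetric signs. Suppose also that almost surely the sequence has a limit and
\begin{equation}\label{eq:homog}
\frac1d\sum_i|H_{ii}-G_d|\to0\qquad(z\in\C^+).
\end{equation}
This holds, for example, if the correlation matrix is within $o(\sqrt d)$ of a circulant matrix in Frobenius norm. Then the sequence is almost surely generic, as we show at the end of Section~\ref{sec:proofgen}. Theorems~\ref{thm:ident} to~\ref{thm:est} thus apply to such data, whatever the original units were.

\section{Proofs of asymptotic statements}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:proofgen}

Let $\bu$ be uniform on a sphere of bounded radius. For a fixed matrix $A$ and a fixed vector $\bx$, concentration on the sphere gives
\begin{equation}\label{eq:conc}
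\big\|\ip{\bu}{A\bu}-\|\bu\|^2\tau(A)\big\|_{L^4}\le C\|A\|d^{-1/2},\qquad
\|\ip{\bu}{\bx}\|_{L^4}\le C\|\bx\|d^{-1/2}.
\end{equation}
All resolvents have norm at most $1/\im z$, and $\|\ba\|$, $\|\bc\|$ and $\max_j\eta_j$ are bounded. By Khintchine's inequality, $\|B\bc\|$ is bounded in $L^4$. Since $\ba$ is independent of $B$, (\ref{eq:conc}) bounds (I) and the first expression in (III). The vector $\bb_j$ is independent of $H_j$, and $\tau(H_j)=G_d+O(1/d)$ because $H-H_j$ has rank one. So (\ref{eq:conc}) and Minkowski's inequality bound (II).

For $i\neq j$, let $H^{(ij)}$ be the resolvent of $\Sigma-\bb_i\bb_i^T-\bb_j\bb_j^T$. Two applications of the resolvent identity give
\[
\ip{\bb_i}{H\bb_j}=\big(1+\ip{\bb_i}{H\bb_i}\big)\big(1+\ip{\bb_j}{H_i\bb_j}\big)\ip{\bb_i}{H^{(ij)}\bb_j},
\]
which is $O(d^{-1/2})$ in $L^4$ by (\ref{eq:conc}). Multiplying the $\bb_j$ by independent random signs changes neither their joint law nor $H$. Bonami's inequality for quadratic forms in random signs, followed by Minkowski's inequality, therefore yields
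\[
\Big\|\sum_{i\ne j}c_ic_j\ip{\bb_i}{H\bb_j}\Big\|_{L^4}^2\le C\sum_{i\ne j}c_i^2c_j^2\,\|\ip{\bb_i}{H\bb_j}\|_{L^4}^2\le \frac{C'\|\bc\|^4}d.
\]
The fourth moments are summable in $d$. The Borel--Cantelli lemma gives almost sure convergence on a countable dense set of $z$, and equicontinuity extends it to $\C^+$. $\Box$

\vspace{0.2cm}
With random signs, Khintchine's and Bonami's inequalities give (\ref{eq:conc}) with $\sum_iu_i^2A_{ii}$ in place of $\|\bu\|^2\tau(A)$. For $A=H$ and $A=H_j$, the difference between these two quantities tends to zero uniformly in $j$. This follows from (\ref{eq:homog}), from $u_i^2=O(1/d)$, and from the bounded trace norm of $H-H_j$. The rest of the proof is unchanged.

\subsection{Proof of Theorem~\ref{thm:ident}}

Compatibility is necessary by Lemma~\ref{lem:eq}. Two compatible pairs satisfy $(\alpha'-\alpha)\Phi=f_{\xi-\xi'}(G)$. If $\alpha'=\alpha$, then $\xi'=\xi$. Otherwise $\mu$ is exceptional with $\rho=(\xi-\xi')/(\alpha'-\alpha)$. Conversely, the pairs in (c) are compatible by (\ref{eq:exc}). It remains to realize a given compatible pair, for which we need the following lemma.

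\begin{Lemma}[splitting a spectral measure]\label{lem:split}
Let the finitely supported measures $\nu^d=\sum_iw_i\delta_{\lambda_i}$ on $[l,L]$ converge weakly to $\nu=\nu_0+\dots+\nu_k$. Assume that the $\nu_j$ are positive and that no two of them share an atom. Then the indices $i$ can be partitioned into $k+1$ classes such that the part of $\nu^d$ in class $j$ converges to $\nu_j$.
\end{Lemma}
\Proof The densities $p_j=d\nu_j/d\nu$ equal $0$ or $1$ at every atom of $\nu$. Given $\delta>0$, choose continuous functions $\tilde p_j\ge0$ with sum $1$ and $\|\tilde p_j-p_j\|_{L^1(\nu)}\le\delta$. Independently for each $i$, put $i$ into class $j$ with probability $\tilde p_j(\lambda_i)$.

Let $\varphi$ be continuous with $|\varphi|\le1$. The mean of its integral over class $j$ converges to a number within $\delta$ of $\int\varphi\,d\nu_j$. The variance is at most
\[
\iint{\bf 1}_{x=y}\,\tilde p_j(x)(1-\tilde p_j(x))\,d\nu^d(x)d\nu^d(y).
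\]
The integrand is upper semicontinuous, so the upper limit is at most $\sum_x\nu(\{x\})^2\tilde p_j(x)(1-\tilde p_j(x))\le\delta\nu(\R)$.

Metrize weak convergence by $\sum_m2^{-m}|\int\varphi_m\,d(\cdot)|$, with $(\varphi_m)$ dense in the unit ball of $C[l,L]$. The expected sum of the distances between the classes and the $\nu_j$ then has upper limit $O(\sqrt\delta)$. The same bound holds for the best partition, which does not depend on $\delta$. $\Box$

\vspace{0.2cm}
For $t\ge0$ let $\mu_t$ be the probability measure with Cauchy transform $G/(1-tG)$. It is the spectral measure of the vector ${\bf 1}$ for the operator ${\rm id}+t{\bf 1}\ip{{\bf 1}}{\cdot}$ on $L^2(\mu)$. Hence it is supported in $[l,L+t]$ and depends weakly continuously on $t$. If $x$ is an atom of $\mu_t$, then $1/G(x+iy)\to t$ as $y\downarrow0$. So different $\mu_t$ have no common atom, an elementary case of the Aronszajn--Donoghue theorem \cite{Simon}.

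Let $(\alpha',\xi')$ be compatible, with $\xi'$ supported in $[0,T]$, and let $m_1$ be the mean of $\mu$. Since $\Phi(z)=m_1+\int\lambda^2(z-\lambda)^{-1}d\mu$, compatibility means
\[
v_\infty=\alpha'm_1+\xi'(\R),\qquad \nu=\alpha'\lambda^2\mu+\int t\mu_t\,d\xi'(t).
\]
Fix a small $\epsilon>0$ and partition $(0,T]$ into finitely many intervals of length at most $\epsilon$. Let $I_1,\dots,I_k$ be those with positive $\xi'$-mass, and pick $t_j\in I_j$. The measures
\[
\nu_0:=\alpha'\lambda^2\mu,\qquad \nu_j:=\int_{I_j}t\mu_t\,d\xi'(t)
\]
share no atoms. By Lemma~\ref{lem:split}, $\R^d$ is an orthogonal sum of $k+1$ subspaces, each invariant under $\Sigma$, such that the components $\bs_0,\dots,\bs_k$ of $\bs$ satisfy $\mu_{\Sigma,\bs_j}\to\nu_j$. Define a new model by
\begin{gather*}
\ba':=\Sigma^{-1}\bs_0,\qquad c_j':=(1-\epsilon)\sqrt{\xi'(I_j)},\qquad \bb'_j:=\bs_j/c'_j,\\
\se':=\Sigma-\sum_j\bb'_j\bb_j'^T,\qquad \sigma_F'^2:=v-\ip{\ba'}{\Sigma\ba'}-\|\bc'\|^2.
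\end{gather*}
It reproduces $(\Sigma,\bs,v)$ exactly. The expressions in (III) vanish identically, and $\mu_{\Sigma,\ba'}\to\alpha'\mu$ gives (I).

Let $o(1)$ denote terms that vanish, uniformly in $j$, when first $d\to\infty$ and then $\epsilon\to0$. By the continuity of $t\mapsto t\mu_t$, we have $\ip{\bb'_j}{\varphi(\Sigma)\bb'_j}=t_j\int\varphi\,d\mu_{t_j}+o(1)$ for each continuous $\varphi$. In particular,
\[
\|\bb_j'\|^2=t_j+o(1),\quad
1+\ip{\bb'_j}{H\bb'_j}=\frac1{1-t_jG}+o(1),\quad
\ip{\bb'_j}{\Sigma^{-1}\bb'_j}=\frac{t_j|G(0)|}{1+t_j|G(0)|}+o(1).
\]
The first two relations and (\ref{eq:SM}) show that the expression in (II) is $o(1)$. The third quantity stays below $1$, so $\se'$ is positive definite on each of the $k+1$ subspaces.

If $k\ge1$, then $\sigma_F'^2$ tends to the positive number $\xi'(\{0\})+(2\epsilon-\epsilon^2)\xi'((0,T])$. If $k=0$, then $\sigma_F'^2=v-\ip{\bs}{\Sigma^{-1}\bs}\ge0$, with limit $\xi'(\{0\})$. So the model is valid for small $\epsilon$ and large $d$, and its profile approaches $\xi'$. Finally, let $\epsilon=\epsilon_d$ tend to zero slowly enough that (II) holds on a countable dense set of $z$, and hence everywhere. For the finitely many remaining $d$ we keep the original model. $\Box$

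\subsection{Proof of Theorem~\ref{thm:rare}}

We use two elementary bounds, where $\|\rho\|$ is the total variation:
\begin{equation}\label{eq:fbound}
|f_\rho(w)|\le\|\rho\|\frac{|w|}{|\im w|}\quad(w\notin\R),\qquad |f_\rho(w)|\le\|\rho\|\quad({\rm Re}\,w\le0).
\end{equation}

\head{Part (a):} Translation by $x\neq0$ replaces $R$ with $R+x$. Suppose (\ref{eq:excR}) holds for $R$ with $\rho$ and for $R+x$ with $\rho'$. Subtracting gives $1+2wR=(f_{\rho'}-f_\rho)/x-xw$. Also $(1+2wR)^2=1+4wf_\rho$. Hence
\[
\big((f_{\rho'}-f_\rho)/x-xw\big)^2=1+4wf_\rho
\]
near $0$, and by analytic continuation on the whole imaginary axis. There the left side grows quadratically and the right side at most linearly, a contradiction.

\head{Part (b):} (i) The function $zG(z)=1+\int\lambda(z-\lambda)^{-1}d\mu$ has negative imaginary part on $\C^+$. If $G(z_1)=G(z_2)$ with $z_1\ne z_2$, then
\begin{equation}\label{eq:twopoint}
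\Phi(z_1)-\Phi(z_2)=(z_1-z_2)\big(z_1G(z_1)+z_2G(z_2)-1\big)\ne0.
\end{equation}
So $\Phi$ is not a function of $G$.

(ii) Assume (\ref{eq:exc}), and choose $l>0$ strictly below the support of $\mu$. If $|z|\ge l$ and $|G(z)|\ge2/l$, then $|\Phi(z)|\ge l^2|G(z)|/2$, and (\ref{eq:fbound}) gives $|\im G(z)|\le2\|\rho\|/l^2$. Thus $\im G$ is bounded for $|z|\ge l$. By Stieltjes inversion, $\mu$ has a bounded density.

(iii) Equation (\ref{eq:exc}) extends to real $z<\lambda_-$. There $G(z)<0$, so its right side is bounded. The left side tends to $-\infty$ as $z\uparrow\lambda_-$.

(iv) Equation (\ref{eq:excR}) extends to all non-real $w$. A finite pole of $R$ is nonzero, so it is a multiple pole of $R+wR^2$, which (\ref{eq:fbound}) excludes. Otherwise $R$ is a polynomial with $R(0)=m_1>0$. Then $R+wR^2$ is unbounded on the imaginary axis, which (\ref{eq:fbound}) also excludes.

\head{Part (c):} By Hurwitz's theorem, the measures with injective $G$ form a weakly closed set. The finitely supported measures with $m\ge2$ atoms are dense. For these, $G'$ has a real numerator of degree $2m-2$ without real zeros. So $G'$ vanishes somewhere in $\C^+$, and $G$ is not injective. $\Box$

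\subsection{Proof of Theorem~\ref{thm:est}}

Fix one of the two products in Step~1 and take its conditional expectation given $r\ge1$ of the samples involved. For the second product, the result consists of $r-1$ factors $\ip{\bx_i}{\Sigma^q\bx_j}$ with $i\ne j$ and two end factors of the form $y_i$ or $\ip{\Sigma^q\bs}{\bx_i}$. For the first product, it is $1/d$ times $r$ such bilinear factors if $r\ge2$, and it is $\ip{\bx_i}{\Sigma^{p-1}\bx_i}/d$ if $r=1$. The moment assumption bounds every norm $L^{q'}$ of a bilinear factor by $C\sqrt d$ and of an end factor by $C$. By H\"older's inequality, the conditional expectation has $L^4$-norm $O(d^{(r-1)/2})$. The same then holds for each component of order $r$ in the Hoeffding decomposition of the product.

In the average over increasing tuples, such a component is summed over $r$-tuples of samples with weights $O(n^{-r})$. A term in the fourth moment of this sum vanishes if some sample occurs in it only once, so $O(n^{2r})$ terms remain. The error of each fixed moment estimate therefore has $L^4$-norm
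\[
O\Big(\sum_{r=1}^{p+2}n^{-r/2}d^{(r-1)/2}\Big)\le d^{-1/2+o(1)}.
\]
By the Borel--Cantelli lemma all these errors tend to zero almost surely. Each $\hat\phi_m$ and $\hat\psi_m$ is a fixed polynomial in finitely many of the estimates, so $\hat\phi_m\to\phi_m$ and $\hat\psi_m\to\psi_m$.

By (\ref{eq:mom}), the pair $(\alpha,\xi)$ is eventually feasible for every fixed $M$. Hence the selected $M$ tends to infinity. The constraint for $m=0$ bounds $\hat\alpha$, since $\phi_0=m_1>0$. The other constraints then bound every moment of $\hat\xi$. Along a further subsequence, $\hat\alpha\to\alpha'$ and $\hat\xi$ converges, together with all its moments, to a measure $\xi'$ with moments $\psi_m-\alpha'\phi_m$. These grow at most exponentially, so $\xi'$ has compact support. Summing the series gives $\Psi=\alpha'\Phi+f_{\xi'}(G)$ near infinity, and hence on $\C^+$. $\Box$

\subsection{Proof of Theorem~\ref{thm:limits}}

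\head{Part (a):} The points $z_{2,d}$ exist for large $d$ by Hurwitz's theorem. By Theorem~\ref{thm:gen} and Lemma~\ref{lem:eq}, the analytic function $\Psi_d-\|\ba\|^2\Phi_d-f_{\xi_d}(G_d)$ is $O(d^{-1/2})$ in $L^4$, locally uniformly in $z$. By Cauchy's formula, its supremum over a compact set is $O_P(d^{-1/2})$. The term $f_{\xi_d}(G_d)$ cancels in the numerator, and the denominator has a nonzero limit by (\ref{eq:twopoint}). $\Box$

\head{Tools for regular spectra:} Let $\mu$ be regular, with midpoint $x_0=(\lambda_++\lambda_-)/2$ and $h=(\lambda_+-\lambda_-)/4$. For $|\zeta|<1$ put
\[
J(\zeta):=x_0+h(\zeta+1/\zeta),\qquad g(\zeta):=G(J(\zeta)).
\]
The boundary values $\im g(e^{i\theta})=2\pi h\,r(J(e^{i\theta}))\sin\theta$ are real-analytic, so $g$ extends analytically beyond the closed unit disc. On the closed disc, $\im g$ has the sign of $\im\zeta$, and $g'>0$ on $[-1,1]$. The symmetric expressions
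\[
V'(z):=g(\zeta)+g(1/\zeta),\qquad W(z):=g(\zeta)g(1/\zeta)
\]
are analytic functions of $z=J(\zeta)$ near $[\lambda_-,\lambda_+]$, and $V$ denotes a real primitive of $V'$. They satisfy
\begin{equation}\label{eq:quad}
G^2-V'G+W=0.
\end{equation}
Let $t_c:=1/G(\lambda_+)$, the threshold above which a rank-one perturbation creates an outlier \cite{BGN}. For $0\le t<t_c$ the function $1-tg$ has no zero in the closed disc. So $q_t:=1-tV'+t^2W$ equals $|1-tG|^2>0$ on $[\lambda_-,\lambda_+]$, and Stieltjes inversion gives $\mu_t=\mu/q_t$.

Fix $t_1,\dots,t_k\in(0,t_c)$. Choose $K=[\lambda_--\delta,\lambda_++\delta]\subset(0,\infty)$ with $\delta$ so small that $V$, $W$ and all $\log q_{t_j}$ are analytic near $K$. Let $\mathbb G$ be the distribution with density proportional to $\exp(-\frac d2\tr V(S))$ on the real symmetric matrices $S$ with spectrum in $K$.

The function $V(x)-2\int\log|x-\lambda|\,d\mu$ is constant on $[\lambda_-,\lambda_+]$. Outside this interval its derivative is $g(1/\zeta)-g(\zeta)$, and $g'(\pm1)>0$. So for small $\delta$ it is strictly larger on the rest of $K$. Hence $\mu$ is the equilibrium measure of an analytic, one-cut, off-critical potential, and Hypothesis~1.1 of Borot and Guionnet \cite{BG} holds. Their Propositions~1.1 and~2.1 give two facts for $S\sim\mathbb G$. The extreme eigenvalues converge in probability to $\lambda_\pm$, and
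\begin{equation}\label{eq:BG}
\Exp\,|\tr(z-S)^{-1}-d\,G(z)|^2=O(1)\quad\hbox{locally uniformly on }\C\setminus K.
\end{equation}
By Cauchy's formula, $\tr\varphi(S)=d\int\varphi\,d\mu+O(1)$ in $L^2$ for every $\varphi$ analytic near $K$.

We compare two laws of $(\Sigma,B)$, where always $S=\Sigma-BB^T$:
\begin{itemize}
\item[$P$:] $S\sim\mathbb G$, and the $\bb_j\sim N(0,t_jI/d)$ are independent of $S$ and of each other.
\item[$Q$:] $\Sigma\sim\mathbb G$, and given $\Sigma$ the $\bb_j\sim N(0,t_jq_{t_j}(\Sigma)^{-1}/d)$ are independent.
\end{itemize}
The law $P$ comes from generating models. Under $Q$, the hidden vectors are Gaussian given the observed matrix. Contiguity below the outlier threshold is known for spiked Wigner and Wishart matrices; see \cite{Perry} and the references there. We need it jointly with the vectors and for a general potential.

\begin{Lemma}[comparison with a Gaussian model]\label{lem:contig}
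The event that both $S$ and $\Sigma$ have spectrum in $K$ has probability tending to $1$ under $P$ and under $Q$. Let $\cL:=dP/dQ$ on this event and $\cL:=0$ elsewhere. Then $\log\cL$ is tight under both laws. In particular, $P$ and $Q$ are mutually contiguous and $\cL$ is uniformly integrable under $Q$.
\end{Lemma}
\Proof Let $T={\rm diag}(t_j)$, $N(z)=B^T(z-\Sigma)^{-1}B$ and $N^S(z)=B^T(z-S)^{-1}B$. Then $I+N=(I-N^S)^{-1}$. Define $\Delta$ by
\[
I+N=(I-GT)^{-1}+\Delta,
\]
and let $\Gamma$ be a contour closely surrounding $K$. Under $P$, given $S$, the entries of $N^S$ have variance $O(1/d)$, and by (\ref{eq:BG}) their means are within $O_P(1/d)$ of those of $GT$. Under $Q$, given $\Sigma$, the same holds for $N$ and $GT(I-GT)^{-1}$, because $\mu/q_t=\mu_t$. Cauchy's formula makes these bounds uniform on $\Gamma$. So under both laws
\begin{equation}\label{eq:Delta}
\|\Delta\|_\Gamma:=\sup_{z\in\Gamma}\|\Delta(z)\|=O_P(d^{-1/2}).
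\end{equation}
Since the extreme eigenvalues converge, the same limits hold at the endpoints $x_\pm$ of $K$. Under $P$ we get $N^S(x_+)\to G(x_+)T\prec I$, which implies $\Sigma\prec x_+I$. Under $Q$ we get $I+N(x_-)\to(I-G(x_-)T)^{-1}\succ0$, which implies $S\succ x_-I$. As $S\preceq\Sigma$, the first claim follows.

The map $(S,B)\mapsto(\Sigma,B)$ has Jacobian $1$, so on the event in question
\[
\log\cL=\frac d2\Big[\tr V(\Sigma)-\tr V(S)+\sum_j\frac{\ip{\bb_j}{(q_{t_j}(\Sigma)-I)\bb_j}}{t_j}\Big]-\frac12\sum_j\tr\log q_{t_j}(\Sigma).
\]
We have $\det(z-S)/\det(z-\Sigma)=\det(I+N)$. By the residue theorem and an integration by parts, the square bracket equals
\[
\frac1{2\pi i}\oint_\Gamma\Big[V'\log\det(I+N)+\sum_j(t_jW-V')N_{jj}\Big]dz.
\]
Expand the integrand in $\Delta$. Only diagonal entries occur in the linear term, and by (\ref{eq:quad}) the coefficient of $\Delta_{jj}$ is
\[
V'(1-t_jG)+t_jW-V'=-t_jG^2.
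\]
The function $G^2\Delta_{jj}$ is analytic outside $K$ and is $O(|z|^{-3})$ at infinity. So the linear term integrates to zero. For small $\|\Delta\|_\Gamma$ we are left with
\begin{equation}\label{eq:logL}
\log\cL=\kappa_d-\frac12\sum_j\Big(\tr\log q_{t_j}(\Sigma)-d\int\log q_{t_j}\,d\mu\Big)+d\,\cR(\Delta).
\end{equation}
Here $\kappa_d$ is non-random, and the Taylor remainder satisfies $\cR(0)=0$ and
\begin{equation}\label{eq:rem}
|\cR(\Delta)-\cR(\tilde\Delta)|\le C\big(\|\Delta\|_\Gamma+\|\tilde\Delta\|_\Gamma\big)\|\Delta-\tilde\Delta\|_\Gamma.
\end{equation}
The sum in (\ref{eq:logL}) is tight under $Q$ by (\ref{eq:BG}). It is also tight under $P$, since by interlacing it changes by $O(1)$ when $\Sigma$ is replaced with $S$. Together with (\ref{eq:Delta}), this shows that $\log\cL-\kappa_d$ is tight under both laws. By Markov's inequality, $\cL$ is tight under $Q$ and $1/\cL$ is tight under $P$. Hence $\kappa_d$ is bounded. $\Box$

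\vspace{0.2cm}
We complete $P$ and $Q$ by fixing $\bc$, drawing an independent $\ba\sim N(0,\alpha I/d)$, and setting $\sigma_F^2=\sigma^2+d^{-1/4}U$ with an independent $U$ uniform on $[0,1]$. Then $P$ is a mixture of generating models with $\se=S$. Its parameters converge in probability to $(\mu,\alpha,\sigma^2\delta_0+\sum_jc_j^2\delta_{t_j})$. Under $Q$, given $\Sigma$,
\begin{equation}\label{eq:omega}
\bs\sim N(0,\omega(\Sigma)/d),\qquad \omega(\lambda):=\alpha\lambda^2+\sum_j\frac{c_j^2t_j}{q_{t_j}(\lambda)}.
\end{equation}
Under both laws $v=v_\infty+d^{-1/4}U+O_P(d^{-1/2})$, where $v_\infty=\alpha m_1+\|\bc\|^2+\sigma^2$. The error term and $(\Sigma,\bs)$ are jointly independent of $U$. Dropping the error term therefore changes the law of $(\Sigma,\bs,v)$ by $o(1)$ in total variation. So when two such mixtures have the same $v_\infty$ up to $O(d^{-1/2})$, the value $v$ acts as an independent random number, and it suffices to compare the laws of $(\Sigma,\bs)$.

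\head{Part (b):} By assumption $g$ is injective on the closed unit disc, so its image is a closed Jordan domain. By Mergelyan's theorem, $\Phi\circ J\circ g^{-1}$ is a uniform limit of real polynomials on this domain. Each monomial $w^m$ is a uniform limit of divided differences of $t\mapsto1/(1-tw)$ at small positive nodes. We can therefore make
\[
D(\zeta):=\Phi(J(\zeta))-\sum_{j=1}^k\frac{\rho_j}{1-t_jg(\zeta)}
\]
uniformly small with suitable real $\rho_j$ and $t_j\in(0,t_c)$. On the unit circle, $\im D=\lambda^2e(\lambda)\im g$, where $\lambda=J(\zeta)$ and
\[
e(\lambda):=1-\lambda^{-2}\sum_j\frac{\rho_jt_j}{q_{t_j}(\lambda)}.
\]
Since $\im g$ is comparable to $\sin\theta$ and $d\mu$ to $\sin^2\theta\,d\theta$, we get $\int e^2d\mu\le C\sup|D|^2$. Given $M\ge30$, choose the nodes such that $M^2\int e^2d\mu\le1/100$. Extend $e$ from $K$ to a bounded continuous function. With $\epsilon=M/\sqrt d$ and $\sigma^2=1$, consider three completions of the same $P$:
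\[
\begin{array}{lll}
P_0: & {\rm Cov}(\ba)=I/d, & c_j^2=1/(Mk),\\[2pt]
P_1: & {\rm Cov}(\ba)=(1+\epsilon)I/d, & c_j^2=1/(Mk)-\epsilon\rho_j,\\[2pt]
\tilde P: & {\rm Cov}(\ba\mid\Sigma,B)=\big((1+\epsilon)I-\epsilon\,e(\Sigma)\big)/d,\quad & c_j^2=1/(Mk)-\epsilon\rho_j.
\end{array}
\]
The third is only auxiliary. Its Kullback--Leibler divergence from $P_1$ is at most $\epsilon^2\Exp\tr e(\Sigma)^2\le1/100+o(1)$. By Pinsker's inequality, their total variation distance is eventually below $1/10$.

We claim that $(\Sigma,\bs)$ has asymptotically the same law under $P_0$ and $\tilde P$. Let $Q_0$ and $\tilde Q$ be the corresponding completions of $Q$. For each eigenvalue $\lambda_i$ of $\Sigma$, standardize the $i$th eigencoordinates of $\ba,\bb_1,\dots,\bb_k$. Given $\Sigma$, this gives independent standard normal vectors $\gamma_i\in\R^{k+1}$. The $i$th eigencoordinate of $\bs$ is $\ip{u_i}{\gamma_i}/\sqrt d$ under $Q_0$ and $\ip{\tilde u_i}{\tilde\gamma_i}/\sqrt d$ under $\tilde Q$, where $u_i,\tilde u_i$ depend only on $\lambda_i$. The definition of $e$ gives
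\[
\|\tilde u_i\|^2=\|u_i\|^2=\omega(\lambda_i)\ge\lambda_i^2,\qquad \tilde u_i-u_i=O(d^{-1/2}).
\]
Choose rotations $O_i=I+O(d^{-1/2})$ with $O_iu_i=\tilde u_i$, and put $\tilde\gamma_i=O_i\gamma_i$. This couples $Q_0$ and $\tilde Q$ with identical $(\Sigma,\bs)$.

Let $\tilde\Delta$ and $\tilde\cL$ be computed from the rotated vectors. Given $\Sigma$, each entry of $\Delta-\tilde\Delta$ is a sum of $d$ independent centered terms of size $O(d^{-3/2})$ in $L^2$. Hence $\|\Delta-\tilde\Delta\|_\Gamma=O_P(1/d)$, and (\ref{eq:Delta})--(\ref{eq:rem}) give $\tilde\cL/\cL\to1$ in probability. Uniform integrability yields $\Exp|\cL-\tilde\cL|\to0$. Up to $o(1)$ in total variation, the laws of $(\Sigma,\bs)$ under $P_0$ and $\tilde P$ arise from the coupling by weighting with $\cL$ and $\tilde\cL$. This proves the claim.

The observations under $P_0$ and $P_1$ are thus within $1/10+o(1)$ in total variation. So under one of these laws, any estimator falls on the wrong side of $1+\epsilon/2$ with probability at least $0.45-o(1)$. By Chebyshev's inequality, $\|\ba\|^2$ deviates from its mean by more than $\epsilon/4$ with probability at most $32/M^2+o(1)$. The parameters of the mixtures converge in probability. Hence for every large $d$ there are fixed parameters, as close to their limit as we wish, for which the error is at least $M/(4\sqrt d)$ with probability at least $1/3$. Now let $M\to\infty$ so slowly that this remains true and $k\le\log d$. We obtain a generating model with limit $(\mu,1,\delta_0)$ in which $\sqrt d$ times the error is not tight. $\Box$

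\head{Part (c):} If $\mu$ is not exceptional, run Steps~2 and~3 on the exact moments, with $M\le\log d$. By Theorem~\ref{thm:gen} and the proof of Theorem~\ref{thm:est}, this estimator converges almost surely. For the converse we need two lemmas. The first is a version of the superconvergence argument of Bercovici and Voiculescu \cite{BV}, and it does not require positive support.

\begin{Lemma}[perturbing a regular spectrum]\label{lem:perturb}
Let $J,g$ belong to a regular measure $\mu$. Let $J_n-J$ be analytic, real on $\R$, and uniformly convergent to $0$ on a neighbourhood of the closed unit disc. For large $n$ there is a regular measure $\mu^{(n)}$ whose Cauchy transform maps $J_n(\zeta)$ to $g(\zeta)$ for $\zeta$ near $0$. These measures, their endpoints and their thresholds $t_c$ converge to those of $\mu$.
\end{Lemma}
\Proof All statements refer to a disc slightly larger than the unit disc, which we shrink as needed. The function $J_n$ has simple real critical points near $\pm1$, with critical values $\lambda_\pm^{(n)}\to\lambda_\pm$. Let $x_n,h_n$ be the corresponding values of $x_0,h$. The function $\zeta^2(J_n-\lambda_+^{(n)})(J_n-\lambda_-^{(n)})$ converges to $h^2(1-\zeta^2)^2$. It has two double zeros, and by Hurwitz's theorem no others. It therefore has an analytic square root $\vartheta_n\to h(1-\zeta^2)$. Put
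\[
\chi_n:=\frac{2h_n\zeta}{\zeta(J_n-x_n)+\vartheta_n}.
\]
Then $J_n=x_n+h_n(\chi_n+1/\chi_n)$ and $\chi_n\to\zeta$. So $\chi_n$ is injective, and $g_n:=g\circ\chi_n^{-1}\to g$. In particular, $\im g_n(e^{i\theta})/\sin\theta$ is a positive analytic function of $\cos\theta$. Consider the map $x_n+h_n(\chi+1/\chi)\mapsto g_n(\chi)$ for $|\chi|<1$. It is analytic off $[\lambda_-^{(n)},\lambda_+^{(n)}]$ and behaves like $1/z$ at infinity. By Cauchy's formula it is the Cauchy transform of a regular probability measure. The convergence statements follow from $g_n\to g$. $\Box$

\vspace{0.2cm}
As a first application, take the factor model with density $np$ in place of $p$. After centering and scaling, its $R$-transform $R_n(\zeta)$ converges locally uniformly to $\zeta$. The lemma, applied to the semicircle law with $g(\zeta)=\zeta$ and $J_n=1/\zeta+R_n$, shows that this spectrum is regular for large $n$.

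\begin{Lemma}[reduction to finitely many confounders]\label{lem:approx}
Let $\mu$ be regular and exceptional. Then $\rho$ is supported in $[0,t_*]$ for some $t_*<t_c$. Moreover, $\mu$ is a limit, in the sense of Lemma~\ref{lem:perturb}, of regular exceptional spectra whose measures $\rho_n$ have finite support in $[0,t_*]$ and satisfy $\rho_n^\pm\to\rho^\pm$.
\end{Lemma}
\Proof The identity
\begin{equation}\label{eq:Jg}
J^2g-J=f_\rho(g)
\end{equation}
holds near every non-real point of the closed unit disc. At such a point $\im(Jg)$ has the sign of $\im\zeta$. The argument of (\ref{eq:twopoint}) shows that $g$ is injective on these points. If $g'$ vanished at one of them, differentiating (\ref{eq:Jg}) would give $(2Jg-1)J'=0$, which is impossible. On $[-1,1]$, $g$ is real and $g'>0$. Hence $g$ is injective on a larger open disc $\Omega$ centered at $0$, and (\ref{eq:Jg}) extends to $\Omega\setminus\R$.

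The left side of (\ref{eq:Jg}) is analytic on $\Omega$. So $f_\rho$ continues analytically across the interval $g(\Omega)\cap\R$. Denote the right endpoint of this interval by $1/t_*$; it exceeds $g(1)=1/t_c$. Stieltjes inversion shows that $\rho$ has no mass above $t_*$.

Choose finitely supported $\rho_n$ on $[0,t_*]$ with $\rho_n^\pm\to\rho^\pm$. Then $f_{\rho_n}(g)\to f_\rho(g)$ locally uniformly on $\Omega$. The function $u:=2Jg-1$ satisfies $u^2=1+4gf_\rho(g)$. In the variable $z$ it equals $1+2\int\lambda(z-\lambda)^{-1}d\mu$. It exceeds $1$ for $z\ge\lambda_+$. For $z<\lambda_-$ it has negative derivative, and it takes the values $1$ at $-\infty$ and $-1$ at $0$. So $u$ has exactly one zero $\zeta_0$ in the closed unit disc, and $\zeta_0$ is simple, real and nonzero.

It follows that $1/(4g)+f_\rho(g)=u^2/(4g)$ has a nondegenerate critical point at $\zeta_0$ with value $0$. Therefore $1/(4g)+f_{\rho_n}(g)$ has a real critical point near $\zeta_0$ whose value $\epsilon_n$ tends to $0$. Replace $\rho_n$ with $\rho_n-\epsilon_n\delta_0$. Then $1+4gf_{\rho_n}(g)$ has a double zero near $\zeta_0$, and by Hurwitz's theorem no other zero near the closed unit disc. It thus has an analytic square root $u_n\to u$ with $u_n(0)=1$.

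Put $J_n:=(1+u_n)/(2g)$. Then $J_n-J=(u_n-u)/(2g)$ is analytic and tends to $0$, and $J_n^2g-J_n=f_{\rho_n}(g)$. The measures $\mu^{(n)}$ of Lemma~\ref{lem:perturb} therefore satisfy (\ref{eq:exc}) with $\rho_n$. $\Box$

\vspace{0.2cm}
Suppose first that $\rho$ has finite support, and let $t_1,\dots,t_k<t_c$ be its nonzero atoms. Consider two completions of $P$:
\[
P_0:\ \alpha=0,\ \ c_j^2=\rho^+(\{t_j\}),\ \ \sigma^2=\rho^+(\{0\});\qquad
P_1:\ \alpha=1,\ \ c_j^2=\rho^-(\{t_j\}),\ \ \sigma^2=\rho^-(\{0\}).
\]
Letting $z\to\infty$ in (\ref{eq:exc}) shows that they have the same $v_\infty$. Taking imaginary parts of its boundary values shows that they have the same $\omega$ on $[\lambda_-,\lambda_+]$, and hence on $K$ by analyticity. By (\ref{eq:omega}), $(\Sigma,\bs)$ has the same law under the two corresponding completions of $Q$. By contiguity, every estimator $\hat\alpha$ then satisfies
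\[
\liminf_{d\to\infty}\big[P_0(\hat\alpha\ge1/2)+P_1(\hat\alpha<1/2)\big]>0.
\]
The parameters of the mixtures converge in probability. So there is $p_0>0$ with the following property. For every large $d$, there are fixed parameters close to $(\mu,0,\rho^+)$ or to $(\mu,1,\rho^-)$ for which $\hat\alpha$ falls on the wrong side of $1/2$ with probability at least $p_0$. One of the two cases occurs for infinitely many $d$, which excludes convergence in probability.

For general $\rho$, apply this argument to each $\mu^{(n)}$ of Lemma~\ref{lem:approx}, obtaining constants $p_n>0$. Divide the dimensions into consecutive blocks, the $n$th of length at least $1/p_n$. On the $n$th block use the unfavourable parameters for $\mu^{(n)}$. Let this block start so late that $k\le\log d$ and that the parameters are within $1/n$ of their limit. The error probabilities then have a divergent sum, and so do those belonging to one of the two cases $\alpha\in\{0,1\}$. Keep the parameters of that case and fill the remaining dimensions with any parameters that have the same limit. This is a generating model with limit $(\mu,0,\rho^+)$ or $(\mu,1,\rho^-)$. By the second Borel--Cantelli lemma, $\hat\alpha$ is almost surely on the wrong side of $1/2$ infinitely often. $\Box$

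\section{Discussion}

Under generic orientation, the spectrum of the predictor decides whether causal strength can be separated from confounding. For all but the exceptional spectra, the separation requires neither non-Gaussianity, sparsity, outlying eigenvalues, nor a bound on the number of confounders.

Knowing $\alpha$ also helps in estimating $\ba$ itself. For every continuous filter $\varphi$, conditions (I) and (III) give
\[
\|\varphi(\Sigma)\bs-\ba\|^2\to\int\varphi^2d\nu-2\alpha\int\lambda\varphi(\lambda)\,d\mu+\alpha.
\]
For a non-exceptional spectrum the right side is identified. The causal error of ridge regression, or of any other spectral filter, can then be evaluated from observational covariances.

Our results are asymptotic, and we have not tested the estimator on data. The lower bounds of Theorem~\ref{thm:limits} are proved only for regular spectra, whereas Theorem~\ref{thm:ident} holds for all spectra. When $\rho$ has infinite support, we exclude almost sure convergence but not convergence in probability. The optimal rate for identifiable spectra with injective Cauchy transform remains open. Finally, genericity of $\ba$ is a real assumption. As reported in \cite{JS17}, it can fail when positively correlated predictors all act on the target with the same sign.

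\end{document}
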